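\documentclass{article}
\usepackage{fullpage,booktabs}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Short proofs for obviously strategyproof mechanisms\\ on three-value domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferraioli, Meier, Penna and Ventre proved two main theorems on deterministic obviously strategyproof (OSP) mechanisms for agents with at most three possible costs. The first says that the best approximation ratio for scheduling identical jobs on $n$ related machines is essentially $\sqrt n$. The second characterizes the set systems whose optimum, under a fixed tie-breaking order, has an OSP implementation.

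We give short, self-contained proofs of both. Cycle monotonicity is replaced by an explicit payment: each agent receives her middle cost per unit of work. For scheduling, one mechanism achieves ratio $\lceil\sqrt n\rceil$ for every number of jobs, where the original proof uses two mechanisms and achieves $\lceil\sqrt n\rceil+1$. The lower bound of $\sqrt n$ follows from four profiles at one node of the mechanism.
\end{abstract}

\section{Introduction}

Truthfulness helps a participant only if she can recognize it. Li~\cite{Li} calls a mechanism \emph{obviously strategyproof} (OSP) if, at each of an agent's moves, the worst result of honest play is at least as good as the best result of a deviation. This property depends on the order in which questions are asked, as well as on the outcome. A proof about OSP mechanisms must therefore control an allocation rule, a tree of questions and a payment rule together.

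Ferraioli, Meier, Penna and Ventre~\cite{FMPV} did this for scheduling and for set systems, when each agent has at most three possible costs. They obtain payments from shortest paths in a graph of incentive constraints. They then show, by cutting cycles into four kinds of path, that only cycles of length two matter. Their upper bound for scheduling needs one mechanism for few jobs and another for many, each with its own analysis. We show that these steps can be avoided.

\paragraph{An illustrative example (four machines).}
Six identical jobs must be scheduled on four machines. Each machine needs time $2$, $3$ or $5$ per job, and the true times are $(2,3,5,5)$. We first ask the machines whether their time is $5$, and dismiss the two that say yes. We then ask the first remaining machine whether its time is $2$, and it says yes. We give it slots at times $2,4,6,\dots$, and cautiously give the other remaining machine slots at times $5,10,\dots$. The jobs take the six earliest slots. The makespan is $10$, against an optimum of $6$.

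Now pay $3$ per job. A machine of time $3$ is indifferent to its load. A machine of time $2$ wants as many jobs as possible, and honest answers secure this. A machine of time $5$ wants as few as possible, and honest answers secure this too. The general incentive argument is no harder.

\subsection{Our contribution}

We prove both main theorems of~\cite{FMPV}. All mechanisms are deterministic and may use payments, and no earlier result is assumed.

\begin{quote}
\textbf{Main Theorem on Scheduling.} \emph{Consider $n\ge2$ related machines and identical jobs. If each machine has at most three possible processing times, then for every number of jobs there is a $\lceil\sqrt n\rceil$-approximate OSP mechanism, consisting of a descending auction followed by an ascending auction. There is a three-value domain on which, with $n$ jobs, no OSP mechanism is better than $\sqrt n$-approximate.}
\end{quote}

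\noindent This is slightly stronger than the original. There, the upper bound is $\lceil\sqrt n\rceil+1$ when the number of jobs exceeds $\lceil\sqrt n\rceil^2$, and the lower bound is proved for square $n$. The proof is shorter for three reasons.
\begin{itemize}
\item \emph{Payments.} Paying the middle type per unit of work reduces OSP to a monotonicity condition in a few lines (Lemma~\ref{lem:pay}). No graph or cycle is needed.
\item \emph{Lower bound.} We look only at the machines that receive work when every machine is slow. The first question put to one of them gives a contradiction (Theorem~\ref{thm:lower}). There is no need to rank the agents or to analyze successive rounds.
\item \emph{Upper bound.} Counting slots bounds the makespan in one chain of inequalities, with no rounding loss (Proposition~\ref{prop:apx}). A separate mechanism for few jobs becomes unnecessary.
\end{itemize}

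\noindent The same payments also settle set systems.

\begin{quote}
\textbf{Main Theorem on Set Systems (informal).} \emph{Suppose that each element has at most three possible costs and that ties between solutions are broken by a fixed order. The minimum-cost solution has an OSP implementation if and only if every subdomain with more than one profile contains an agent, of still undetermined cost, who is never selected at her highest cost or always selected at her lowest.}
\end{quote}

\noindent Theorem~\ref{thm:sets} proves this, and also proves that the condition is equivalent to the two-part condition of~\cite{FMPV}.

\subsection{Related work}

The results of~\cite{FMPV} were later published in~\cite{ESA,MOR}. Our comparisons and theorem numbers refer to the 2018 arXiv text, and we have not compared with the published versions line by line. We know of no later simplification of these proofs.

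Much of what we use comes from~\cite{FMPV}. Our monotonicity condition is their two-cycle monotonicity, and Lemma~\ref{lem:pay} is their Theorem~6 with a different proof. They already use payments proportional to load on two-value domains, and the middle type occurs in their estimate of cycle weights. Our scheduling mechanism is their mechanism for many jobs, with an explicit greedy allocation and explicit payments. Following the all-slow profile down the tree, and testing with profiles like ours, are also their ideas. What we add is the payment on three-value domains, the choice of a single node in the lower bound, the slot count, and the merging of their two obstructions for set systems into one.

Monotonicity of loads is the classical condition for truthfulness with one parameter~\cite{AT}. Ferraioli, Penna and Ventre~\cite{FPV} characterize OSP binary allocation on finite domains through questions about extreme types. Ferraioli and Ventre give explicit payments for greedy and reverse greedy algorithms~\cite{FVpay}, and extend the characterization to general single-parameter problems~\cite{FV}. The latter paper raises the scheduling lower bound to $n/2+1$ for four types and to $n$ for five, so the restriction to three types is essential. Golowich and Li~\cite[Corollary~2]{GL} show that a choice rule on finite domains is OSP-implementable exactly when every non-singleton subdomain admits an obvious question. Our criterion for set systems has the same form, and its proof follows the same pattern. In their setting any payments are part of the given rule, whereas here they have to be found.

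\section{Preliminaries}

We use the model of~\cite{FMPV}. Agent $i\in[n]$ has a private \emph{type} in a finite set $D_i$ of reals, and $D=D_1\times\dots\times D_n$ is the set of \emph{profiles}. A \emph{subdomain} is a product $C=C_1\times\dots\times C_n$ of nonempty sets $C_i\subseteq D_i$. We call $D$ a \emph{three-value domain} if $D_i\subseteq\{L_i,M_i,H_i\}$ for each $i$, where $L_i<M_i<H_i$. An agent of type $t$ who receives load $x$ and payment $p$ has utility $p-tx$.

\smallskip\noindent\textbf{Obvious strategyproofness.}
An \emph{implementation tree} $\T$ is a rooted tree with a subdomain $D(u)$ at each node $u$, and with $D$ at the root. At an internal node $u$ one agent $i$ is \emph{queried}. Her current domain $D_i(u)$ is partitioned into at least two parts, one for each child, and the other agents' domains are unchanged. (Nodes with one child play no role and are contracted.) Two profiles in $D(u)$ \emph{diverge} at $u$ if they belong to different children.

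A \emph{mechanism} $(f,p,\T)$ specifies loads $f_i(\vb)$ and payments $p_i(\vb)$ that depend only on the leaf containing $\vb$. It is \emph{OSP} if, whenever $\va$ and $\vb$ diverge at a node where $i$ is queried,
\begin{equation}\label{eq:osp}
p_i(\va)-a_if_i(\va)\ \ge\ p_i(\vb)-a_if_i(\vb).
\end{equation}
For the relation of this definition to Li's, see~\cite{BG,Mac}.

\smallskip\noindent\textbf{Machine scheduling.}
There are $m\ge1$ identical jobs. The type $b_i>0$ is the time that machine $i$ needs for one job. The loads are nonnegative integers with sum $m$, and the \emph{makespan} is $\max_i b_if_i(\vb)$. Let $\OPT(\vb)$ be the least makespan of any schedule. A mechanism is \emph{$\rho$-approximate} if its makespan is at most $\rho\,\OPT(\vb)$ on every profile.

\smallskip\noindent\textbf{Set systems.}
The agents are the elements of a ground set $E$, and $\mathcal F\subseteq2^E$ is a nonempty family of feasible solutions. A solution $P$ costs $\sum_{e\in P}b_e$. As in~\cite[Section~5.1]{FMPV}, a total order $\prec$ on $\mathcal F$ is fixed to break ties. The \emph{optimal rule} returns the $\prec$-first solution $f(\vb)$ of minimum cost. The load $f_e(\vb)$ is $1$ if $e\in f(\vb)$ and $0$ otherwise.

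\section{Middle-type payments for OSP mechanisms}

\begin{definition}
A pair $(f,\T)$ is \emph{monotone} if $f_i(\va)\ge f_i(\vb)$ whenever $\va$ and $\vb$ diverge at a node where $i$ is queried and $a_i<b_i$.
\end{definition}

\begin{lemma}\label{lem:pay}
If $(f,p,\T)$ is OSP, then $(f,\T)$ is monotone. Conversely, on a three-value domain, every monotone pair is OSP with the payments $p_i(\vb)=M_i\,f_i(\vb)$.
\end{lemma}

\begin{proof}
Adding~\eqref{eq:osp} to the same inequality with $\va$ and $\vb$ exchanged gives $(b_i-a_i)(f_i(\va)-f_i(\vb))\ge0$, which is monotonicity. For the converse, the stated payments turn~\eqref{eq:osp} into
\[
(M_i-a_i)\bigl(f_i(\va)-f_i(\vb)\bigr)\ge0 .
\]
If $a_i=M_i$, the first factor is zero. If $a_i=L_i$, then $a_i<b_i$ and both factors are nonnegative. If $a_i=H_i$, then $a_i>b_i$ and both are nonpositive.
\end{proof}

The model has no participation constraint. If one is wanted, add to $p_i$ the constant $(H_i-M_i)\max_{\vb}f_i(\vb)$. This preserves~\eqref{eq:osp} and makes every truthful utility nonnegative.

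\section{Scheduling related machines}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $m=n\ge2$, and let $D_i=\{L,M,H\}$ for all $i$, where $L>0$, $M\ge n^{3/2}L$ and $H\ge n^{3/2}M$. No OSP mechanism is $\rho$-approximate with $\rho<\sqrt n$.
\end{theorem}

\begin{proof}
Suppose that one is. On a profile with smallest type $t$, the optimum is at most $nt$, so the mechanism's makespan is below $n^{3/2}t$. Hence
\begin{equation}\label{eq:fast}
\text{only machines of the smallest type in the profile receive jobs.}
\end{equation}
Let $\vh=(H,\dots,H)$. Since $\OPT(\vh)=H$, the schedule $f(\vh)$ puts at most $\rho$ jobs on each machine. Let $S$ be the set of machines that it uses. Then $|S|\ge2$, because $\rho<n$.

Some member of $S$ is queried on the path of $\vh$. Otherwise, lowering one member's type to $M$ would leave the schedule unchanged, contrary to~\eqref{eq:fast}. Let $u$ be the first node of this path at which a member of $S$ is queried, and call her $i$. Then $D(u)$ contains every profile that equals $H$ outside $S$. Consider four such profiles.
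\begin{center}
\begin{tabular}{ccccl}
\toprule
profile & type of $i$ & types in $S\setminus\{i\}$ & load of $i$ & reason\\
\midrule
$\vh$ & $H$ & $H$ & $\ge1$ & $i\in S$\\
$\vx$ & $M$ & $L$ & $0$ & \eqref{eq:fast}\\
$\vy$ & $M$ & $H$ & $n$ & \eqref{eq:fast}\\
$\vz$ & $L$ & $L$ & $<n$ & see below\\
\bottomrule
\end{tabular}
\end{center}
For the last row, the schedule $f(\vh)$ shows that $\OPT(\vz)\le\rho L$. So the mechanism's makespan on $\vz$ is at most $\rho^2L<nL$.

The query at $u$ splits $\{L,M,H\}$, so it separates $M$ from $H$ or $L$ from $M$. In the first case $\vx$ and $\vh$ violate monotonicity, and in the second $\vz$ and $\vy$ do. Both contradict Lemma~\ref{lem:pay}.
\end{proof}

The proof in~\cite{FMPV} takes $n$ square and assumes only $M\ge nL$. Our argument covers that domain too, since the gap between $L$ and $M$ is needed only for $\vx$. For square $n$, the bound $|S|\ge n/\rho>\sqrt n$ gives $|S|-1\ge\sqrt n$. Thus $\OPT(\vx)\le\sqrt nL$, and the makespan on $\vx$ is below $nL\le M$.

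\subsection{Upper bound}

Let $k=\lceil\sqrt n\rceil$. The mechanism $\M$ maintains the current domain $C_i$ of each machine, initially $D_i$. To \emph{ask $i$ about $d\in C_i$} is to ask whether her type is $d$. A ``yes'' replaces $C_i$ by $\{d\}$, and a ``no'' deletes $d$ from $C_i$. If $C_i=\{d\}$ already, the answer is taken to be ``yes'' and no query is made.

\begin{enumerate}
\item \textbf{Descending phase.} Start with $A=[n]$ and $q=\max\bigcup_iD_i$. While $|A|>k$, set $q=\max\bigcup_{i\in A}C_i$ and ask the first $i\in A$ with $q\in C_i$ about $q$. On ``yes'', remove $i$ from $A$. The $k$ machines that remain are the \emph{finalists}.
\item \textbf{Ascending phase.} Set $w=\min\bigcup_{i\in A}C_i$ and ask the first $i\in A$ with $w\in C_i$ about $w$. Repeat until the answer is ``yes''. The machine that gives this answer is the \emph{leader}.
\item \textbf{Allocation.} Give the leader slots at times $w,2w,3w,\dots$, and give every other finalist slots at times $q,2q,3q,\dots$. Put one job in each of the $m$ earliest slots, breaking ties for the leader and then by index. Pay each machine $i$ the amount $M_i$ per job.
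\end{enumerate}

Every ``no'' shrinks a domain, and every ``yes'' removes a machine or ends the second phase, so $\M$ terminates. The value $q$ never increases and $w$ never decreases. At the end,
\begin{equation}\label{eq:types}
\text{the leader has type $w$, all finalists have types in $[w,q]$, and the others have types $\ge q$.}
\end{equation}

\begin{proposition}\label{prop:osp}
On every three-value domain, $\M$ is OSP.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:pay} it is enough to check monotonicity. In the descending phase, ``yes'' is the answer of the largest current type and yields no jobs, as required.

In the ascending phase $q$ is fixed, so the leader's load is a function $\ell(w)$ of her type alone. Raising $w$ delays her slots and no others, so $\ell$ is nonincreasing. Since $w\le q$, her $j$th slot precedes the $j$th slot of every other finalist, so no finalist gets more than $\ell(w)$ jobs. Now suppose that $i$ is asked about her smallest current type $d$. A ``yes'' gives her $\ell(d)$ jobs. After a ``no'', the eventual leader has some type $w\ge d$, and $i$ gets at most $\ell(w)\le\ell(d)$ jobs.
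\end{proof}

\begin{proposition}\label{prop:apx}
For every number of jobs, $\M$ is $\lceil\sqrt n\rceil$-approximate.
\end{proposition}

\begin{proof}
Let $T$ be the optimal makespan. By~\eqref{eq:types}, an optimal schedule puts at most $\lfloor T/w\rfloor$ jobs on each finalist and at most $\lfloor T/q\rfloor$ on each of the other $n-k\le k(k-1)$ machines. Therefore
\[
m\ \le\ k\Bigl\lfloor\frac Tw\Bigr\rfloor+k(k-1)\Bigl\lfloor\frac Tq\Bigr\rfloor\ \le\ \Bigl\lfloor\frac{kT}w\Bigr\rfloor+(k-1)\Bigl\lfloor\frac{kT}q\Bigr\rfloor .
\]
The right-hand side counts the slots up to time $kT$, so $\M$ uses no later slot. By~\eqref{eq:types} again, each finalist finishes her $j$th job no later than her $j$th slot. The makespan is thus at most $kT$.
\end{proof}

Theorem~\ref{thm:lower} and Propositions~\ref{prop:osp} and~\ref{prop:apx} prove the Main Theorem on Scheduling.

\section{Set systems}

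\subsection{Key concepts}

Let $f$ be the optimal rule and let $C$ be a subdomain. An agent $e$ is \emph{free} in $C$ if $|C_e|\ge2$. We say that a solution $P$
\begin{itemize}
\item \emph{keeps} $e$ if $e\in P$ and $P=f(\vb)$ for some $\vb\in C$ with $b_e=\max C_e$;
\item \emph{drops} $e$ if $e\notin P$ and $P=f(\vb)$ for some $\vb\in C$ with $b_e=\min C_e$.
\end{itemize}
An agent is \emph{kept} (\emph{dropped}) if some solution keeps (drops) her.

\begin{definition}
A subdomain is \emph{blocked} if it has a free agent and every free agent is both kept and dropped.
\end{definition}

To state the conditions of~\cite{FMPV} in these terms, note that
\begin{equation}\label{eq:stable}
\text{if $f(\vb)=P$, then lowering costs in $P$ and raising costs outside $P$ leaves the output at $P$.}
\end{equation}
Indeed, such a change cannot decrease the cost of any other solution minus the cost of $P$.

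In~\cite{FMPV}, $P$ is called \emph{selectable} for $C$ if it beats every other solution, with ties decided by $\prec$, when the agents in $P$ have their lowest types in $C$ and the rest have their highest. By~\eqref{eq:stable}, this just says that $P=f(\vb)$ for some $\vb\in C$. A selectable solution is \emph{strongly selectable} if it keeps each of its elements. The two obstructions in~\cite[Lemmas~24 and~26]{FMPV} are then the following properties of $C$.
\begin{description}
\item[(O1)] Some strongly selectable solution contains a free agent. Every free agent that lies in a strongly selectable solution is dropped by a strongly selectable solution.
\item[(O2)] There are at least two selectable solutions, and not all of them are strongly selectable. Every agent that lies in some but not all selectable solutions is both kept and dropped.
\end{description}

\subsection{Necessary condition}

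\begin{lemma}\label{lem:blocked}
If some subdomain $C$ is blocked, then no OSP mechanism implements $f$.
\end{lemma}

\begin{proof}
Suppose that one does. Since $f$ is not constant on $C$, the profiles of $C$ follow a common path until some of them diverge, at a node $u$. The agent $e$ queried at $u$ is free in $C$. So there are $\va,\vb\in C$ with $a_e=\min C_e$, $f_e(\va)=0$, $b_e=\max C_e$ and $f_e(\vb)=1$. By monotonicity, $\va$ and $\vb$ go to the same child of $u$. Take $\vc\in C$ that goes to another child. Then $a_e<c_e<b_e$, and monotonicity gives $0=f_e(\va)\ge f_e(\vc)\ge f_e(\vb)=1$, a contradiction.
\end{proof}

\subsection{The characterization (and its mechanism)}

\begin{theorem}\label{thm:sets}
For a set system with a three-value domain and a fixed tie-breaking order, the following are equivalent.
\begin{enumerate}
\item[(a)] Some OSP mechanism implements the optimal rule $f$.
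\item[(b)] No subdomain is blocked.
\item[(c)] No subdomain satisfies \textup{(O1)} or \textup{(O2)}.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (c) is Theorem~27 of~\cite{FMPV}.

\begin{proof}
Lemma~\ref{lem:blocked} shows that (a) implies (b).

\emph{(b) implies (a).} While the current subdomain $C$ has a free agent, choose a free agent $e$ who is not kept or not dropped. If she is not kept, ask whether her type is $\max C_e$; after ``yes'' she is never selected. Otherwise ask whether her type is $\min C_e$; after ``yes'' she is always selected. When a single profile $\vb$ remains, return $f(\vb)$. This tree of descending and ascending steps is monotone, so Lemma~\ref{lem:pay} applies.

\emph{(c) implies (b).} Let $C$ be blocked. Then $f$ is not constant on $C$, so there are at least two selectable solutions. An agent that lies in some but not all of them is both kept and dropped: by assumption if she is free, and trivially if not. Thus (O2) holds unless every selectable solution is strongly selectable. In that case (O1) holds, because the solutions that keep and drop the free agents are strongly selectable.

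\emph{(b) implies (c).} Suppose that $C$ satisfies (O1) or (O2). Let $\R$ be the family of strongly selectable solutions in the first case, and of selectable solutions in the second. In both cases $|\R|\ge2$, and every free agent that lies in some but not all members of $\R$ is kept by a member of $\R$ and dropped by another.

Form $C'$ from $C$ by fixing each agent that lies in no member of $\R$ at her highest type, and each agent that lies in all members at her lowest. By~\eqref{eq:stable}, making these changes in a profile with output in $\R$ does not alter the output. Hence every free agent of $C'$ is still kept and dropped in $C'$. Also, all members of $\R$ remain selectable, so $C'$ has more than one profile and therefore has a free agent. Thus $C'$ is blocked.
\end{proof}

The tie-breaking order has to be part of the statement. Take two disjoint solutions, of sizes two and three, with all costs in $\{1,2\}$. If ties favor the smaller solution, then its elements are never dropped and the other elements are never kept, so (b) holds. If ties favor the larger solution, then $D$ itself is blocked.

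\section{Conclusions}

On three-value domains, a fixed price per unit of work makes every monotone tree OSP. Both main theorems of~\cite{FMPV} then reduce to short arguments about allocations. The payment works because each type is either the indifferent one or an extreme of its domain. With four types this fails, and monotonicity no longer suffices~\cite[Theorem~7]{FMPV}.

For scheduling identical jobs on three-value domains, the best ratio, taken in the worst case over domains and numbers of jobs, lies between $\sqrt n$ and $\lceil\sqrt n\rceil$. It is therefore exactly $\sqrt n$ when $n$ is a square. Our arguments do not determine its exact value for other $n$.

\end{document}
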